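\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xa}{x^{\mathrm{adv}}}
\newcommand{\Sa}{\Sigma^{\mathrm{adv}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\relu}{ReLU}

\title{Mislabeled Adversarial Examples Can Teach\\ What Clean Data Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
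\maketitle

\begin{abstract}
A classifier trained on incorrectly labeled adversarial examples can generalize to clean data. The existing theory of this perturbation learning treats two-layer networks and gives conditions under which it matches learning from clean data. We prove that it can be far stronger than learning from clean data, because perturbations expose the hidden features of the attacked network. Our learners receive single-step adversarial examples with uniformly random target labels. On Gaussian inputs in dimension $d$, every fixed bias-free ReLU network of $k$ linear features, of any depth, is learned in polynomial time from $O(d)$ such examples, at every fixed perturbation budget. For well-spread polynomial features of degree $q$, $O(d^q\log d)$ examples suffice. Statistical query algorithms on correctly labeled clean data can need $d^{\Omega(k)}$ resources for the same networks. For general sub-Gaussian inputs and budgets below the curvature scale of the network, we show that a spectral step followed by adversarial training succeeds. This yields two-layer ReLU networks that are learned almost perfectly in polynomial time from mislabeled adversarial examples, while, under a standard lattice assumption, no polynomial-time algorithm noticeably beats guessing from clean data.
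\end{abstract}

\section{Introduction}

Small input perturbations can change the predictions of a neural network~\cite{AE}. The feature hypothesis of Ilyas et al.~\cite{NRF} attributes this to class features that the perturbations carry. Its main evidence is \emph{perturbation learning}. One attacks a teacher network toward arbitrary target labels, trains a student on the perturbed inputs with those labels, and finds that the student classifies clean inputs well.

Kumano, Kera, and Yamasaki~\cite{KKY1,KKY2} gave the first theory of this experiment. For wide two-layer networks, they showed that a perturbation is close to a weighted sum of training inputs. They also showed that the student agrees with the teacher at a test point when two kernel sums there are large and share a sign~\cite{KKY2}. The only features in that analysis are the inputs themselves, and they leave open whether the high-level features of deeper networks can be treated. There is also a prior question: how much can be learned from a network's adversarial examples, compared with the clean data that it classifies?

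We answer these questions for networks whose output depends on a few hidden features. Finding such features is the hard part of learning from clean data, since labels may correlate with them only through moments of high order. We show that the attack writes them into the \emph{second} moment of the data, however complicated the remaining layers are. We then show that the random target labels determine the classifier built on those features. Our contributions are as follows.

\begin{itemize}
\item Adversarial examples carry the teacher's hidden features, including nonlinear ones, as a low-rank spike in a second-moment matrix (Theorem~\ref{th:spike}).
\item On Gaussian inputs, a fixed-size ReLU teacher of any depth is learned efficiently at every fixed budget. The number of examples is nearly linear in the number of parameters of its features (Theorem~\ref{th:gauss}).
\item For any data distribution, every homogeneous student with small adversarial loss on the mislabeled examples agrees with the teacher on clean data (Theorem~\ref{th:loss}). No agreement condition is assumed. This gives an explicit polynomial-time learner (Theorem~\ref{th:general}).
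\item Mislabeled adversarial examples can be easier to learn from than clean data. The gap is an arbitrary polynomial for statistical query algorithms, and superpolynomial for all algorithms under a worst-case lattice assumption (Theorem~\ref{th:sep}).
\end{itemize}

\section{Background and Related Work}

\subsection{Feature Hypothesis and Perturbation Learning}

The interpretation of the experiment in~\cite{NRF} remains under debate~\cite{Distill,NotReal,Crawford}. In particular, Wallace's contribution to~\cite{Distill} argues empirically that it is a form of model distillation. The closest theoretical results are~\cite{KKY1}, for nearly orthogonal data, and~\cite{KKY2}, for lazy training. Table~\ref{tab} compares our results with the latter. The concentration of perturbations near a subspace that matters for classification was observed in~\cite{Jetley}, and low-dimensional perturbations were related to the second moment of normalized gradients in~\cite{Dohmatob}. Those works have access to the network or to the perturbations. Our learners have neither.

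\subsection{Theoretical Framework: Learning Hidden Features}

Functions of a few linear features are called multi-index models. On Gaussian inputs, their cost for low-degree algorithms is governed by the generative leap exponent, which can be arbitrarily large~\cite{Leap}. Models with polynomial features, and spectral methods for them that use correct labels, are studied in~\cite{WNL,Tabanelli}. We adopt their type of teacher. Known ways around the hardness use more informative access: exact real-valued outputs~\cite{CKM}, value queries~\cite{Queries}, gradient queries~\cite{Milli}, or correct labels under a randomly shifted distribution~\cite{Shift}. In our setting the learner is passive and the labels are independent of the clean inputs.

We borrow several ideas. Gradient outer products are a classical tool for dimension reduction~\cite{Trivedi}. Our training loss combines the constrained adversary of~\cite{Madry} with the penalized adversary of~\cite{Sinha}. Analyticity of Gaussian densities was used to identify piecewise affine maps in~\cite{Kivva}. The lower bounds for clean data adapt the parity argument of~\cite{Kearns,BFJ} and the reduction from continuous learning with errors~\cite{CLWE} to periodic neurons~\cite{SZB}.

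\begin{table}[t]
\centering\small
\caption{Comparison with~\cite{KKY2}. See Section~\ref{sec:comp} for details.}
\label{tab}
\begin{tabular}{llll}
\toprule
 & \cite{KKY2} & Theorem~\ref{th:gauss} & Theorem~\ref{th:general}\\
\midrule
Teacher & Two layers, lazy & Any depth, $k$ features & Any depth, $k$ features\\
Features & Training inputs & Hidden, polynomial & Hidden, linear\\
Biases & Allowed & None in the head & None\\
Data & Any & Gaussian & Sub-Gaussian\\
Budget & Any & Any constant & Below curvature scale\\
Student & Ordinary training & Spectral, moment matching & Spectral, adversarial training\\
Agreement condition & Assumed & Not needed & Not needed\\
Guarantee & Pointwise & Clean test error & Clean test error\\
Gain over clean data & None shown & Any polynomial & Superpolynomial\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Results}

\textbf{Notation.} The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a matrix. A function is \emph{homogeneous} if $F(tz)=tF(z)$ for $t\ge0$. In a \emph{bias-free ReLU network}, each neuron applies $\relu$ to a linear combination of the inputs and earlier neurons, and the output is a linear combination of inputs and neurons. Such networks are Lipschitz and homogeneous. Time is counted in arithmetic operations.

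\subsection{Problem Setup}

\textbf{Teacher.} Let $d\ge2$ and $q\ge1$. Let $H_q(x)$ be the order-$q$ Hermite tensor of $x\in\R^d$, so that $H_1(x)=x$ and $H_2(x)=xx^\top-I$. Put $\Phi(x):=H_q(x)/\sqrt{q!}$. We identify the symmetric tensors of order $q$ isometrically with $\R^D$, where $D\le d^q$. For standard Gaussian $x$ we have $\E\,\Phi(x)\Phi(x)^\top=I$. The teacher is
\[
f(x):=F(p(x)),\qquad p(x):=U^\top\Phi(x)\in\R^k ,
\]
where $U=(A_1,\dots,A_k)\in\R^{D\times k}$ has orthonormal columns. We call $p_1,\dots,p_k$ the \emph{hidden features} and $F$ the \emph{head}. Both are unknown. For $q=1$ this covers every bias-free ReLU network whose first layer has rank $k$.

Let $\nu\le1$ be the largest operator norm of any $A_i$ reshaped into a $d^j\times d^{q-j}$ matrix, $1\le j<q$. Set $\nu:=0$ if $q=1$. Small $\nu$ means that the features are spread over many directions. Random tensors have $\nu=O(d^{-1/2})$.

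\textbf{Adversarial perturbations.} Write
\[
v(x):=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad u(z):=\frac{\nabla F(z)}{\|\nabla F(z)\|}.
\]
We use the single-step attack of~\cite{KKY2}. For any loss with positive derivative, its perturbation toward the target label $y$ with budget $\epsilon>0$ equals $y\epsilon v(x)$.

\begin{setting}[Perturbation learning]\label{set}
Draw a clean input $x$ and an independent uniform label $y\in\{\pm1\}$, and set
\[
\xa:=x+y\epsilon v(x).
\]
The learner receives $N$ independent copies of $(\xa,y)$ and returns $g:\R^d\to\R$. Its clean test error is $\err(g):=\P(f(x)g(x)\le0)$. We consider two cases.
\begin{itemize}
\item \emph{Case G (Gaussian inputs).} Here $x\sim\cN(0,I)$ and $q$ is arbitrary. The head is a bias-free ReLU network with at most $S$ neurons that is nonzero almost everywhere.
\item \emph{Case L (linear features).} Here $q=1$, and $x$ has any distribution with $\E\exp(\ip{x}{e}^2/K^2)\le2$ for all unit $e$. The head is any $1$-Lipschitz homogeneous function that is almost surely differentiable and nonzero at $p(x)$.
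\end{itemize}
\end{setting}

Rescaling $f$ does not change the data, so the Lipschitz constant is only a normalization. In both cases $v(x)$ and $u(p(x))$ are defined almost surely. This follows from Euler's identity $F(z)=\ip{z}{\nabla F(z)}$ and, in Case G, from the fact that a nonzero polynomial vanishes on a null set.

\subsection{Main Results}

We assume that the teacher uses all of its features.

\begin{assumption}[Active features]\label{asm}
The matrix $M:=\E[u(p(x))u(p(x))^\top]$ satisfies $M\succeq\mu I$ with $\mu>0$.
\end{assumption}

For a fixed head in Case G with $q=1$, this loses no generality. If $Me=0$, then $F$ is constant along $e$, and that feature can be dropped. Let $\Sigma$ and $\Sa$ be the second-moment matrices of $\Phi(x)$ and $\Phi(\xa)$.

\begin{theorem}[Hidden features in adversarial examples]\label{th:spike}
In both cases of Setting~\ref{set}, there is $C=C(q,k,\epsilon)$ such that
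\begin{equation}\label{eq:transport}
\Phi(\xa)=\Phi(x)+y\epsilon\sqrt q\,U u(p(x))+\xi,\qquad \|\E\,\xi\xi^\top\|\le C\nu ,
\end{equation}
and
\begin{equation}\label{eq:spike}
\big\|\Sa-\Sigma-q\epsilon^2UMU^\top\big\|\le C\sqrt\nu .
\end{equation}
\end{theorem}

By~\eqref{eq:transport}, an attack on the input acts as the same attack on the hidden features, and it leaves every other feature of degree $q$ almost unchanged. By~\eqref{eq:spike}, the span of the hidden features can be recovered without labels. The head enters only through the positive definite matrix $M$, so no cancellation can hide the features. The next theorem recovers the whole classifier.

\begin{theorem}[Perturbation learning at every budget]\label{th:gauss}
Fix $q,k,S$ and $\epsilon,\mu,\eta>0$. There are constants $C,\nu_0>0$ and a learner, depending only on these six quantities, with the following property. For every $d$ and every teacher in Case G that satisfies Assumption~\ref{asm} and $\nu\le\nu_0$, the learner uses at most
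\[
Cd\ \text{ examples if } q=1,\qquad Cd^q\log d\ \text{ examples if } q\ge2 .
\]
It runs in time $O(d^{3q}\log d)$ and returns a network $g$ of the same form as the teacher with $\E\err(g)\le\eta$.
\end{theorem}

No bound is placed on the weights of the head, and the attack may cross any number of its linear regions. The exponent of $d$ does not depend on the head, and $U$ has order $d^q$ free parameters. For $q=1$, order $d$ is necessary even for $F(z)=z$: then $y\xa\sim\cN(\epsilon U,I)$, and the task is Gaussian mean estimation.

For general data we use adversarial training with the identity loss and a penalized adversary:
\begin{equation}\label{eq:loss}
\ell(g;x',y):=\max_{\|s\|\le1}\Big\{-y\,g(x'+\epsilon s)+\frac{1-\|s\|^2}{2}\Big\},\qquad
\cL(g):=\E\,\ell(g;\xa,y).
\end{equation}
This loss involves only the mislabeled examples. Two local quantities describe the teacher, its margin and its nonlinearity at scale $\epsilon$:
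\begin{align*}
\rho(x)&:=\frac{|f(x)|}{\|\nabla f(x)\|},\\
\omega(x)&:=\frac1\epsilon\sup_{\|h\|\le2\epsilon}\Big\{|f(x+h)-f(x)-\ip{\nabla f(x)}{h}|-\|\nabla f(x)\|\frac{\|h\|^2}{2\epsilon}\Big\}\ \ge 0 .
\end{align*}
We have $\omega(x)=0$ if $f$ is affine within distance $2\epsilon$ of $x$, and more generally if $f$ is smooth there with $\|\nabla^2f\|\le\|\nabla f(x)\|/\epsilon$. For $\lambda>0$ put
\[
\kappa_\lambda:=\tfrac12\P\big(\|\nabla f(x)\|<1/\lambda\big)+\lambda\,\E\,\omega(x).
\]
For any fixed teacher, dominated convergence shows that $\kappa_\lambda$ is arbitrarily small if we take $\lambda$ large and then $\epsilon$ small. It can also vanish while every attack succeeds, as in Theorem~\ref{th:sep}(b).

\begin{theorem}[Adversarial training recovers the teacher]\label{th:loss}
Let $x$ have any distribution with $\E\|x\|^2<\infty$. Let $f$ be any Lipschitz homogeneous function that is almost surely differentiable and nonzero at $x$, and form $(\xa,y)$ as in Setting~\ref{set}. For every Lipschitz homogeneous $g$ and all $\gamma,\lambda>0$:
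\begin{enumerate}
\item[(a)] $\cL(g)\ge0$ and $\displaystyle\err(g)\le\P(\rho(x)<\gamma)+\frac2\gamma\sqrt{\E\|x\|^2\,\cL(g)}$.
\item[(b)] $\cL(\lambda f/\epsilon)\le\kappa_\lambda$.
\item[(c)] If $\cL(g)=0$, then $\err(g)=0$. Moreover, almost surely, $\nabla g(x)$ is a positive multiple of $\nabla f(x)$ whenever it exists.
\end{enumerate}
\end{theorem}

This theorem needs no low-dimensional features. If $\kappa_\lambda=0$, every minimizer of $\cL$ over a class of bias-free networks containing $\lambda f/\epsilon$ has the teacher's predictions and the teacher's adversarial perturbations. With hidden features, the minimization can be done efficiently.

\begin{theorem}[Perturbation learning for general data]\label{th:general}
Consider Case L under Assumption~\ref{asm}. Let $\lambda>0$, and let $Q\ge\max\{2,k,K,\lambda,\epsilon,1/\epsilon,1/\mu\}$ be an integer. The learner is given $k$, $\epsilon$, $Q$, and a symmetric matrix $\tilde\Sigma$ with $\|\tilde\Sigma-\Sigma\|\le Q^{-8}$. From $dQ^{20}+Q^{O(k)}$ examples, in time $O(d^3Q^{20})+dQ^{O(k)}$, it returns a bias-free ReLU network $g$ such that, for all $\gamma>0$,
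\[
\E\err(g)\le\P(\rho(x)<\gamma)+\frac{CK\sqrt k}{\gamma}\sqrt{\kappa_\lambda+1/Q},
\]
where $C$ is an absolute constant. The first layer of $g$ consists of $k$ leading eigenvectors, the middle layers are fixed, and the last layer is trained by stochastic gradient descent on~\eqref{eq:loss}, with the maximum taken over a grid.
\end{theorem}

For whitened data one takes $\tilde\Sigma=I$. The depth and width of the head do not enter the bounds.

We now compare with clean data, that is, samples of $(x,\sgn f(x))$. A statistical query algorithm with tolerance $\tau$ may ask for the mean of any $[-1,1]$-valued function of such a sample, and receives it up to an error $\tau$.

\begin{theorem}[Separation from clean data]\label{th:sep}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $q$, $\epsilon$, and any sufficiently large $k$. For all large $d$, there is a family of teachers in Case G with $\P(\sgn f(\xa)=y)\ge0.99$ that the learner of Theorem~\ref{th:gauss} learns to expected error $0.01$ from $O(d^q\log d)$ examples. Every statistical query algorithm that reaches expected error $1/4$ on the family from clean data, with $T$ queries of tolerance $\tau$, has $T/\tau^2=\Omega(d^k)$.
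\item[(b)] For all large $d$, there is a family of instances of Case L with $k=2$, whose teachers are two-layer ReLU networks of width $O(d^2)$ and satisfy $\sgn f(\xa)=y$ always. The learner of Theorem~\ref{th:general} reaches expected error $1/d$ on the family in polynomial time. If a polynomial-time algorithm reaches expected error $1/2-1/\mathrm{poly}(d)$ on the family from clean data, then the lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.
\end{enumerate}
\end{theorem}

\textbf{Consequence for the feature hypothesis.} Theorems~\ref{th:spike}--\ref{th:general} support the hypothesis in that perturbations carry the teacher's class features, enough of them to rebuild its predictions. Theorem~\ref{th:sep} limits what can be inferred from this. Learning from adversarial examples can succeed where no efficient learner finds any predictive feature in the clean data. In general, then, its success measures what the teacher knows, in line with the distillation view.

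Finally, two aspects of Theorem~\ref{th:general} cannot be avoided.

\begin{proposition}[Limits]\label{prop}
Fix any $\epsilon>0$.
\begin{enumerate}
\item[(a)] There are distributions on $\R^2$ with a linear teacher for which the Bayes classifier of $y$ given $\xa$ is the sign of a bias-free ReLU network and has clean error arbitrarily close to $1/2$.
\item[(b)] In Case L with Gaussian inputs and $\mu=1/k$, every learner that uses at most $2^{k-1}$ examples has expected error at least $1/4$ for some teacher.
\end{enumerate}
\end{proposition}

By (a), fitting the mislabeled data optimally can fail even when $\kappa_\lambda=0$. A distribution-free guarantee therefore needs a restricted student or a modified loss such as~\eqref{eq:loss}. By (b), exponential dependence on $k$ is necessary.

\subsection{Sketch of Proof}

\textbf{Theorem~\ref{th:spike}.} For $q=1$, the random label cancels the cross terms in $\E\,\xa(\xa)^\top$ and leaves $\Sigma+\epsilon^2\E\,vv^\top$. For $q\ge2$, we expand an arbitrary feature of degree $q$ along the perturbation. Every Hermite term of the increment but one contains a partial contraction with some $A_i$ and has size $O(\nu)$. The remaining term gives~\eqref{eq:transport}.

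\textbf{Theorem~\ref{th:gauss}.} After projection on the spike, examples with $y=1$ are distributed nearly as $z+\epsilon\sqrt q\,u(z)$ with $z\sim\cN(0,I_k)$. The attack cuts the Gaussian density into finitely many pieces and translates them. The pieces may overlap, but distinct translates of a Gaussian are linearly independent on every open set. The resulting law therefore determines $u$, and Euler's identity gives $\sgn F(z)=\sgn\ip{z}{u(z)}$. Compactness makes this inversion stable, uniformly over the weights.

\textbf{Theorems~\ref{th:loss} and~\ref{th:general}.} The adversary in~\eqref{eq:loss} can always move $\xa$ back to $x$, where the label is pure noise. Hence $\cL\ge0$. Against a multiple of the teacher, it can do little better than this. If a student has the wrong sign at $x$, the adversary gains by moving to a slightly larger multiple of $x$ instead. The loss is convex in the last layer, and the spike reduces the dimension to $k$.

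\textbf{Formal proof.} Appendix~\ref{app:lem} contains the lemmas, and Appendix~\ref{app:main} proves all the results.

\subsection{Comparison with Prior Work and Limitations}\label{sec:comp}

\textbf{Goals and results.} The theorems of~\cite{KKY1,KKY2} describe a given training procedure and certify agreement at individual points. We ask what can be learned efficiently from the same kind of data, and we bound the clean test error. This allows deep teachers and nonlinear features, and it reveals an advantage over clean data.

\textbf{Limitations.} Our students are not trained by ordinary end-to-end gradient descent, and we do not show that such training attains the separation. The constants in Theorem~\ref{th:gauss}, and a finite list of heads built into its learner, come from compactness and are not explicit. Theorem~\ref{th:general} is explicit, but it needs small $\kappa_\lambda$ and the clean second moment. Some normalization of the head, such as homogeneity, is necessary because $f$ and $f+c$ produce identical data. We take the teacher as given and do not model its training. The separations compare with class labels; with exact real-valued outputs, Case G with $q=1$ is already efficiently learnable~\cite{CKM}. We do not treat multi-step attacks or deterministically flipped labels, and we report no experiments.

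\section{Conclusion}

Single-step adversarial examples expose the hidden features of a deep network in their second moments, and their random target labels then determine its predictions. For networks with few hidden features, both steps are efficient. As a result, a dataset whose labels are independent of the underlying clean inputs can teach a classifier that is computationally out of reach from correctly labeled data.

\appendix

\section{Lemmas}\label{app:lem}

We use five published facts.

\begin{enumerate}
\item[(F1)] \emph{Hermite calculus}~\cite[Chapters 3 and 5]{Janson}. Let $x$ be standard Gaussian and $B$ a tensor of order $l$. Then $\E\ip{B}{H_l(x)}^2\le l!\|B\|^2$. For symmetric $B$, equality holds and $\nabla\ip{B}{H_l}=l\,B[H_{l-1},\cdot]$. A tensor product of Hermite tensors expands as a sum over partial pairings of indices from different factors: paired indices are contracted, and the unpaired ones form a single Hermite tensor. A polynomial $P$ of degree at most $q$ satisfies $\|P\|_{L^4}\le3^{q/2}\|P\|_{L^2}$.

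\item[(F2)] \emph{Normal approximation}~\cite[Corollary 3.6; (1.4) for $k=1$]{NPR}. For Gaussian $x$, let $\Gamma_{ij}:=\ip{\nabla p_i(x)}{\nabla p_j(x)}$. The $1$-Wasserstein distance from $p(x)$ to $\cN(0,I_k)$ is at most $(\E\|I-\Gamma/q\|_F^2)^{1/2}$.

\item[(F3)] \emph{Second moments}~\cite[Remark 5.40]{Vershynin}, \cite[Corollary 6.2.1]{Tropp}. Let $\hat V$ be the empirical version of $V=\E XX^\top$ from $N$ copies of $X\in\R^D$. If $X$ is sub-Gaussian with constant $K$ and $N\ge D$, then $\E\|\hat V-V\|\le CK^2\sqrt{D/N}$. If $\|X\|^2\le b$, then $\E\|\hat V-V\|\le\sqrt{2b\|V\|\log(2D)/N}+b\log(2D)/N$.

\item[(F4)] \emph{Stochastic gradient descent}~\cite{SGD}. Consider a random convex loss on a compact convex set containing $0$ and $a^*$, with subgradients of second moment at most $b$. The average of $T$ projected steps of size $h$, started at $0$, has expected risk at most that of $a^*$ plus $\|a^*\|^2/(2hT)+hb/2$.

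\item[(F5)] \emph{Continuous learning with errors}~\cite{CLWE}. Let $\beta=1/\mathrm{poly}(n)$ and let $w$ be a uniform unit vector in $\R^n$. Consider independent samples $(\chi,\ n\ip{w}{\chi}+e\bmod1)$ with $\chi\sim\cN(0,I_n)$ and $e\sim\cN(0,\beta^2)$. Suppose that a polynomial-time algorithm distinguishes them, with inverse-polynomial advantage, from samples whose second entry is uniform and independent of $\chi$. Then GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.
\end{enumerate}

\begin{lemma}[Subspace recovery]\label{le:pca}
Let $V\succeq aI_k$ with $a>0$, and let $W$ be symmetric with $\|W-UVU^\top\|\le e$. Let $\hat U$ hold $k$ leading orthonormal eigenvectors of $W$, and put $\hat P:=\hat U\hat U^\top$. Then $\zeta:=\|(I-\hat P)U\|\le2e/a$, and $\|\hat U-UO\|\le\sqrt2\zeta$ for some orthogonal $O$.
\end{lemma}

\begin{proof}
By Weyl's inequality, the other eigenvalues of $W$ lie in $[-e,e]$. Thus $\|(I-\hat P)W\|\le e$ and $\|(I-\hat P)UV\|\le2e$. Multiply by $V^{-1}$. If $\vartheta\le\pi/2$ is the largest principal angle between the two subspaces, then $\zeta=\sin\vartheta$. Aligning principal vectors gives $\|\hat U-UO\|=2\sin(\vartheta/2)\le\sqrt2\zeta$.
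\end{proof}

\begin{lemma}[Derivatives along features]\label{le:wick}
Let $x$ be standard Gaussian, let $B\in\R^D$ be a unit vector, and put $P_B:=\ip{B}{\Phi}$. For $1\le j\le q$ and any indices $i_1,\dots,i_j$,
\[
\big\|\nabla^jP_B[\nabla p_{i_1},\dots,\nabla p_{i_j}]-\one\{j=1\}\,q\ip{B}{A_{i_1}}\big\|_{L^2}\le C(q)\,\nu .
\]
\end{lemma}

\begin{proof}
By (F1), the first term is a sum of at most $C(q)$ terms $c\ip{T}{H_l(x)}$ with $c,l\le C(q)$. Each $T$ arises from $B\otimes A_{i_1}\otimes\dots\otimes A_{i_j}$ by contracting indices of different factors. Each factor $A_{i_t}$ shares at least one index with $B$, namely its gradient index.

Suppose that $A_{i_1}$ shares fewer than $q$ indices with $B$. Their contraction is the product of a reshaping of $A_{i_1}$ with a reshaping of $B$, so its Euclidean norm is at most $\nu$. Contract the remaining unit tensors one at a time. By Cauchy--Schwarz, the norm does not increase. Thus $\|T\|\le\nu$, and the term has $L^2$ norm at most $C(q)\nu$.

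Sharing all $q$ indices is possible only for $j=1$. There are $(q-1)!$ such pairings, each with coefficient $q^2/q!$. They sum to $q\ip{B}{A_{i_1}}$.
\end{proof}

A \emph{cell} of a finite set of hyperplanes is a connected component of the complement of their union.

\begin{lemma}[Cells of a head]\label{le:cells}
Let $F$ be a head as in Case G and put $H:=(S+1)2^S$. There are $H$ hyperplanes through $0$ such that $u$ and $\sgn F$ are constant on each cell, and $u$ takes at most $2^S$ values on the cells. If $z\sim\cN(0,I_k)$ and $\E\|z'-z\|\le e$, then $z$ and $z'$ lie in the same cell with probability at least $1-(H+1)\sqrt e$.
\end{lemma}

\begin{proof}
Fixing one of the at most $2^S$ activation patterns turns all preactivations and the output into linear forms. Take the kernels of all the nonzero forms obtained in this way, with repetitions if needed. Every form has constant sign on a cell. By induction over the neurons, the actual activation pattern is constant on a cell, and hence so are $u$ and $\sgn F$. Finally, $\|z'-z\|>\sqrt e$ has probability at most $\sqrt e$, and so does the event that $z$ is within $\sqrt e$ of a given hyperplane.
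\end{proof}

Let $\mathcal V$ be the set of unit vector fields on $\R^k$ that are constant on the cells of some $H$ hyperplanes through $0$. We view it as a subset of $L^2(\cN(0,I_k))$.

\begin{lemma}[The attacked distribution determines the attack]\label{le:ident}
Fix $k$, $H$, and $\epsilon',\tau>0$. There are $\beta>0$ and a bounded Lipschitz map $\psi$ from $\R^k$ to a Euclidean space with the following property. Put $\Psi(u):=\E\,\psi(z+\epsilon'u(z))$ with $z\sim\cN(0,I_k)$. Then, for all $u,u'\in\mathcal V$,
\[
\|\Psi(u)-\Psi(u')\|\le3\beta\quad\Longrightarrow\quad\|u-u'\|_{L^2}<\tau .
\]
\end{lemma}

\begin{proof}
We first show that the law of $z+\epsilon'u(z)$ determines $u$. Let $u$ and $u'$ give the same law, and let $\mathcal A$ be the finite set of their values. With $\varphi$ the standard Gaussian density, the density of $z+\epsilon'u(z)$ at $t$ is
\[
\sum_{a\in\mathcal A}\one\{u(t-\epsilon'a)=a\}\,\varphi(t-\epsilon'a).
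\]
Put $c_a(t):=\one\{u(t-\epsilon'a)=a\}-\one\{u'(t-\epsilon'a)=a\}$. Subtract the two densities and divide by $\varphi(t)e^{-\epsilon'^2/2}$. This gives
\[
\sum_{a\in\mathcal A}c_a(t)\,e^{\epsilon'\ip{a}{t}}=0\quad\text{for almost every }t .
\]
Translate all hyperplanes of $u$ and $u'$ by all vectors $\epsilon'a$. On each cell of the resulting finite set, every $c_a$ is constant. Distinct exponentials are linearly independent on any open set, so every $c_a$ vanishes on every cell. Hence $u=u'$ almost everywhere.

A field in $\mathcal V$ is specified by $H$ unit normals and one unit vector for each of the $2^H$ sign patterns. By dominated convergence, it depends continuously on these parameters in $L^2$. So $\mathcal V$ is compact, and so is $\mathcal K:=\{(u,u')\in\mathcal V^2:\|u-u'\|_{L^2}\ge\tau\}$.

For each pair in $\mathcal K$, the two laws have different characteristic functions. Thus some sine or cosine of a linear form has different means under them, and this persists on a neighborhood of the pair. Choose a finite subcover and let $\psi$ list the corresponding functions. Then $\|\Psi(u)-\Psi(u')\|$ is continuous and positive on $\mathcal K$. Let $4\beta$ be a positive lower bound for it.
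\end{proof}

\begin{lemma}[Undoing the attack]\label{le:undo}
Let $z,w$ be random vectors with $\E\|z\|^2<\infty$ and $\|w\|\le1$, and let $y$ be an independent uniform sign. Let $G$ be Lipschitz and homogeneous, and put $\Delta:=\ell(G;z+y\epsilon w,y)+yG(z)$. Then $\Delta\ge0$, $\E\Delta=\E\,\ell(G;z+y\epsilon w,y)$, and
\[
\E\big[\,|\ip{z}{w}|\,\one\{G(z)\ip{z}{w}\le0\}\big]\le2\sqrt{\E\|z\|^2\,\E\Delta}.
\]
\end{lemma}

\begin{proof}
Independence gives $\E[yG(z)]=0$. The choice $s=-yw$ in~\eqref{eq:loss} gives $\Delta\ge0$.

Let $\mathcal E$ be the event that $\ip{z}{w}\ne0$ and $G(z)\ip{z}{w}\le0$. On $\mathcal E$, put $c:=\ip{z}{w}/\|z\|$ and suppose that $y=\sgn c$. Choose $s:=-y(w-cz/\|z\|)$. Then $\|s\|^2=\|w\|^2-c^2\le1-c^2$, and
\[
z+y\epsilon w+\epsilon s=(1+t)z,\qquad t:=\epsilon|c|/\|z\|>0 .
\]
Homogeneity and $yG(z)\le0$ give $\Delta\ge-t\,yG(z)+c^2/2\ge c^2/2$. Given $(z,w)$, the label equals $\sgn c$ with probability $1/2$. Hence $\E[c^2\one_{\mathcal E}]\le4\E\Delta$. Apply Cauchy--Schwarz to $|\ip{z}{w}|=\|z\||c|$.
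\end{proof}

The last lemma gives a homogeneous version of the usual hat functions on a simplicial grid.

\begin{lemma}[Fixed middle layers]\label{le:basis}
For an integer $L\ge1$ and $j\in\{-L,\dots,L\}^k$, define the bias-free ReLU network
\[
\phi_j(z):=\relu\big(\|z\|_\infty+\min(0,b_1,\dots,b_k)-\max(0,b_1,\dots,b_k)\big),\qquad b:=Lz-\|z\|_\infty\, j .
\]
Put $G_a:=\sum_ja_j\phi_j$. Then $\sum_j\phi_j(z)=\|z\|_\infty$, and $G_a$ is $5L(k+1)\|a\|_\infty$-Lipschitz. If $G$ is homogeneous and $\Lambda$-Lipschitz and $a_j=G(j/L)$, then $|G_a(z)-G(z)|\le\Lambda\sqrt k\,\|z\|/L$.
\end{lemma}

\begin{proof}
Let $z\ne0$, put $\bar z:=z/\|z\|_\infty$, and let $\vartheta$ be uniform on $[0,1)$. Intersecting $k$ intervals for $\vartheta$ shows that
\[
\phi_j(z)=\|z\|_\infty\,\P\big(\lfloor L\bar z_i+\vartheta\rfloor=j_i\text{ for all }i\big).
\]
This gives the formula for the sum. It also shows that $\phi_j(z)>0$ implies $\|\bar z-j/L\|\le\sqrt k/L$, which gives the approximation bound.

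Each floor changes at most once as $\vartheta$ increases, so at most $k+1$ of the $\phi_j$ are positive at any point. Each $\phi_j$ is $(1+4L)$-Lipschitz. Along a segment, its derivative vanishes at almost every point where $\phi_j=0$. The Lipschitz bound follows.
\end{proof}

\section{Main Proof}\label{app:main}

\subsection{Proof of Theorem~\ref{th:spike}}

If $q=1$, then $v=Uu(p(x))$ and $\xi=0$. The cross terms in $\Sa$ vanish because $y$ is independent of $x$. This proves both claims.

Now consider Case G with $q\ge2$. Fix a unit $B\in\R^D$ and write $u$ for $u(p(x))$. Taylor's formula is exact:
\begin{equation}\label{eq:taylor}
P_B(\xa)=\sum_{j=0}^q\frac{(y\epsilon)^j}{j!}\nabla^jP_B(x)[v,\dots,v].
\end{equation}
By (F1), the squared entries of $\nabla^jP_B$ have total mean $q!/(q-j)!$. Apply the $L^4$ bound to each entry and sum the squares with the triangle inequality in $L^2$. This bounds the fourth moment of the Euclidean norm of $\nabla^jP_B$ by $C(q)$. Since $\|v\|=1$,
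\begin{equation}\label{eq:fourth}
\E\ip{B}{\Phi(\xa)}^4\le C,\qquad \E\ip{B}{\xi}^4\le C ,
\end{equation}
where $\xi$ is defined by the equation in~\eqref{eq:transport}.

Lemma~\ref{le:wick} with $j=1$ and $B=A_i$ shows that the matrix $\Gamma$ of (F2) satisfies
\begin{equation}\label{eq:gram}
\E\|\Gamma-qI\|_F^2\le C\nu^2 .
\end{equation}
By the chain rule, $v=(u^\top\Gamma u)^{-1/2}\sum_iu_i\nabla p_i$. On the event $\mathcal E:=\{\|\Gamma-qI\|\le q/2\}$, the scalar factor is bounded and differs from $q^{-1/2}$ by at most $C\|\Gamma-qI\|$. Substitute this into~\eqref{eq:taylor}, expand multilinearly, and use $|u_i|\le1$, Lemma~\ref{le:wick}, and~\eqref{eq:gram}. Restricted to $\mathcal E$, the terms with $j\ge2$ have $L^2$ norm at most $C\nu$. The term with $j=1$ is within $C\nu$ of $y\epsilon\sqrt q\ip{B}{Uu}$ in the same sense. So $\E[\ip{B}{\xi}^2\one_{\mathcal E}]\le C\nu^2$.

By~\eqref{eq:gram}, $\P(\mathcal E^c)\le C\nu^2$. Cauchy--Schwarz and~\eqref{eq:fourth} give $\E[\ip{B}{\xi}^2\one_{\mathcal E^c}]\le C\nu$. This proves~\eqref{eq:transport}.

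The vector $\Phi(\xa)-\xi$ has second moment exactly $I+q\epsilon^2UMU^\top$, which has norm at most $1+q\epsilon^2$. Cauchy--Schwarz now gives~\eqref{eq:spike}. \qed

\subsection{Proof of Theorem~\ref{th:gauss}}

Constants in this proof depend only on $q,k,S,\epsilon,\mu,\eta$. Write $u_F$ for the normalized gradient of a head $F$, and put $\epsilon':=\epsilon\sqrt q$. By Lemma~\ref{le:cells}, $u_F\in\mathcal V$.

\textbf{A finite list of heads.} Let $z\sim\cN(0,I_k)$. If two heads have different signs at $z$, Euler's identity gives $|\ip{z}{u_F(z)}|\le\|z\|\,\|u_F(z)-u_{F'}(z)\|$. Since $u_F$ takes at most $2^S$ unit values, $\P(|\ip{z}{u_F(z)}|\le t)\le2^St$. Markov's inequality then yields
\[
\P(\sgn F(z)\ne\sgn F'(z))\le2^St+\sqrt k\,\|u_F-u_{F'}\|_{L^2}/t .
\]
Choose $t$ and then $\tau$ so that this is at most $\eta/4$ whenever $\|u_F-u_{F'}\|_{L^2}<\tau$. Take $\psi,\Psi,\beta$ from Lemma~\ref{le:ident}. The vectors $\Psi(u_F)$ form a bounded set in a Euclidean space. Hence there are heads $F_1,\dots,F_J$ such that every $\Psi(u_F)$ is within $\beta$ of some $\Psi(u_{F_j})$. None of these choices depends on $d$.

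\textbf{The learner.} From $N_1$ examples, it computes the empirical second moment $\hat\Sigma$ of $\Phi(\xa)$. If $q\ge2$, it first replaces vectors with $\|\Phi(\xa)\|^2>LD$ by zero, for a constant $L$. Let $\hat U$ hold $k$ leading eigenvectors of $\hat\Sigma-I$. From $N_2$ fresh examples, it computes
\[
\hat\Psi:=\frac2{N_2}\sum_n\one\{y_n=1\}\,\psi\big(\hat U^\top\Phi(\xa_n)\big).
\]
It picks $j$ minimizing $\|\Psi(u_{F_j})-\hat\Psi\|$ and returns $g(x):=F_j(\hat U^\top\Phi(x))$. The time is $O(N_1D^2+D^3+N_2D)$.

\textbf{Recovery of the features.} Let $\theta\in(0,1)$ be a small constant, fixed below. For $q\ge2$, \eqref{eq:fourth} gives $\|\Sa\|\le C$, so a vector is truncated with probability at most $C/L$. By Cauchy--Schwarz and~\eqref{eq:fourth}, truncation changes the second moment by at most $C/\sqrt L$. By (F3), for $N_1\ge LD\log(2D)$,
\[
\E\|\hat\Sigma-\Sa\|\le C/\sqrt L+C\sqrt{LD\log(2D)/N_1}.
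\]
For $q=1$, (F3) gives the bound $C\sqrt{d/N_1}$. Combine this with~\eqref{eq:spike}, Lemma~\ref{le:pca}, and Markov's inequality. We can choose $L$, $\nu_0\le\theta^2$, and $N_1$ of the stated order so that $\zeta\le\theta$ with probability at least $1-\eta/4$.

Fix a first-stage sample for which this holds. Replace $U$ by $UO$ and $F$ by $F(O\,\cdot)$, with $O$ from Lemma~\ref{le:pca}. The new head is in the same class, and $f$, \eqref{eq:transport}, and~\eqref{eq:gram} are unchanged. So we may assume $\|\hat U-U\|\le\sqrt2\theta$.

\textbf{Recovery of the head.} By (F2) and~\eqref{eq:gram}, we can couple a fresh $x$ with $z\sim\cN(0,I_k)$, independently of $y$, so that $\E\|p(x)-z\|\le C\theta$. For $q=1$, take $z=p(x)$. Since $\Sigma=I$, the vector $\hat z:=\hat U^\top\Phi(x)$ also satisfies $\E\|\hat z-z\|\le C\theta$. For $y=1$, \eqref{eq:transport} reads
\[
\hat U^\top\Phi(\xa)=\hat z+\epsilon'\,\hat U^\top U\,u_F(p(x))+\hat U^\top\xi .
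\]
Here $\|\hat U^\top U-I\|\le\sqrt2\theta$ and $\E[\|\hat U^\top\xi\|\mid y=1]\le C\theta$. By Lemma~\ref{le:cells}, $u_F(p(x))=u_F(z)$ except with probability $C\sqrt\theta$. So, given $y=1$, the displayed vector is within $C\sqrt\theta$ of $z+\epsilon'u_F(z)$ in mean.

As $\psi$ is Lipschitz, $\|\E\hat\Psi-\Psi(u_F)\|\le\beta/2$ for small $\theta$. As $\psi$ is bounded, a constant $N_2$ ensures $\|\hat\Psi-\Psi(u_F)\|\le\beta$ with probability at least $1-\eta/4$. On this event, the chosen $j$ satisfies $\|\Psi(u_{F_j})-\hat\Psi\|\le2\beta$, and hence $\|\Psi(u_{F_j})-\Psi(u_F)\|\le3\beta$. By Lemma~\ref{le:ident} and the choice of $\tau$, the signs of $F_j(z)$ and $F(z)$ differ with probability at most $\eta/4$.

Finally, apply Lemma~\ref{le:cells} to $F_j$ and to $F$. For small $\theta$, both $\sgn F_j(\hat z)=\sgn F_j(z)$ and $\sgn F(p(x))=\sgn F(z)$ hold except with probability $\eta/4$. Adding the four contributions gives $\E\err(g)\le\eta$. \qed

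\subsection{Proof of Theorem~\ref{th:loss}}

(a) Euler's identity gives $\ip{x}{v(x)}=f(x)/\|\nabla f(x)\|$. Lemma~\ref{le:undo} with $(z,w)=(x,v(x))$ shows that $\cL(g)\ge0$ and $\E[\rho\,\one\{fg\le0\}]\le2\sqrt{\E\|x\|^2\cL(g)}$. Apply Markov's inequality.

(b) For $\|s\|\le1$, write $\xa+\epsilon s=x+h$. Then $\|h\|\le2\epsilon$ and $s=h/\epsilon-yv$, so
\begin{equation}\label{eq:b}
b:=\frac{1-\|s\|^2}{2}=\frac{y\ip{h}{v}}{\epsilon}-\frac{\|h\|^2}{2\epsilon^2}\in[0,\tfrac12].
\end{equation}
The definition of $\omega$ gives $y(f(x+h)-f(x))\ge\epsilon(\|\nabla f(x)\|\,b-\omega(x))$. Therefore
\[
\ell(\lambda f/\epsilon;\xa,y)+y\lambda f(x)/\epsilon\le\max_{0\le b\le1/2}b\,(1-\lambda\|\nabla f(x)\|)+\lambda\omega(x).
\]
Take expectations.

(c) Letting $\gamma\to0$ in (a) gives $\err(g)=0$. Also, the quantity $\Delta$ of Lemma~\ref{le:undo} vanishes almost surely. For $y=1$, this says that $g(x+h)-g(x)\ge b$ whenever the expression $b$ in~\eqref{eq:b} is nonnegative. Take $h=te$ with $\ip{e}{v}>0$ and let $t\downarrow0$. We get $\ip{\nabla g(x)}{e}\ge\ip{v}{e}/\epsilon>0$. A vector whose inner product with every such $e$ is positive is a positive multiple of $v$. \qed

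\subsection{Proof of Theorem~\ref{th:general}}

Constants in this proof are absolute. The sub-Gaussian condition implies $\Sigma\preceq K^2I$.

\textbf{First layer.} Let $\hat\Sigma$ be the empirical second moment of $dQ^{20}$ adversarial examples, and let $\hat U$ hold $k$ leading eigenvectors of $\hat\Sigma-\tilde\Sigma$. The vector $\xa$ is sub-Gaussian with constant $CQ$. By Theorem~\ref{th:spike} and (F3), $\E\|\hat\Sigma-\tilde\Sigma-\epsilon^2UMU^\top\|\le CQ^{-8}$. Since $\epsilon^2\mu\ge Q^{-3}$, Lemma~\ref{le:pca} gives
\begin{equation}\label{eq:zeta}
\E\zeta\le CQ^{-5}.
\end{equation}
Condition on $\hat U$. For a fresh example,
\begin{equation}\label{eq:resid}
\E\|\hat U^\top x\|^2\le kK^2,\qquad
\E\|U^\top(I-\hat P)x\|\le K\sqrt k\,\zeta,\qquad
\E\|U^\top(I-\hat P)\xa\|\le2Q^2\zeta .
\end{equation}
If $g=G(\hat U^\top\cdot)$, the maximum in~\eqref{eq:loss} is attained in the range of $\hat U$. So $\cL(g)=\E\,\ell(G;\hat U^\top\xa,y)$, which we also denote by $\cL(G)$.

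\textbf{A student with small loss exists.} Put $G^*(z):=\lambda f(\hat Uz)/\epsilon$. This function is homogeneous and $Q^2$-Lipschitz. For every $s\in\R^k$,
\[
\big|G^*(\hat U^\top\xa+\epsilon s)-\lambda f(\xa+\epsilon\hat Us)/\epsilon\big|\le Q^2\|U^\top(I-\hat P)\xa\| .
\]
By Theorem~\ref{th:loss}(b) and~\eqref{eq:resid}, $\cL(G^*)\le\kappa_\lambda+2Q^4\zeta$.

Apply Lemma~\ref{le:basis} with $L:=Q^6$, which gives $m:=(2L+1)^k$ functions $\phi_j$. Put $a^*_j:=G^*(j/L)\in[-Q^3,Q^3]$. The loss evaluates $G$ only at points of norm at most $\|\hat U^\top x\|+2\epsilon$, and this bound has $L^2$ norm at most $3Q^2$. Hence
\[
\cL(G_{a^*})\le\kappa_\lambda+2Q^4\zeta+3/Q .
\]

\textbf{Training.} For $a\in[-Q^3,Q^3]^m$, the function $G_a$ is $10Q^{10}$-Lipschitz. The expression maximized in~\eqref{eq:loss} is therefore $11Q^{11}$-Lipschitz in $s$. Restrict $s$ to a grid of $Q^{O(k)}$ points in the unit ball of $\R^k$ that is $Q^{-12}$-dense in it. This lowers the loss by at most $11/Q$.

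The restricted loss is a maximum of affine functions of $a$. If $s$ attains the maximum, then $-y(\phi_j(\hat U^\top\xa+\epsilon s))_j$ is a subgradient. By Lemma~\ref{le:basis}, its norm is at most $\|\hat U^\top x\|+2\epsilon$, so its second moment is at most $9Q^4$.

Run $T:=mQ^{12}$ projected steps of size $Q^{-5}$ on fresh examples, and let $\bar a$ be the average iterate. Since $\|a^*\|^2\le mQ^6$, (F4) bounds the excess risk by $5/Q$. Return $g:=G_{\bar a}(\hat U^\top\cdot)$. The sample and time bounds follow. Averaging over $\hat U$ with~\eqref{eq:zeta} gives
\begin{equation}\label{eq:small}
\E\cL(g)\le\kappa_\lambda+C/Q .
\end{equation}

\textbf{Clean error.} Put $z:=\hat U^\top x$ and $w:=\hat U^\top v(x)$. Then $\hat U^\top\xa=z+y\epsilon w$ and $\|w\|\le1$. Since $v(x)$ is a unit vector in the range of $U$,
\[
|\ip{z}{w}-\ip{x}{v(x)}|\le\|U^\top(I-\hat P)x\| .
\]
Suppose that $\rho(x)\ge\gamma$ and that the right side is at most $\gamma/2$. Then $\ip{z}{w}$ has the sign of $f(x)$ and absolute value at least $\gamma/2$. Lemma~\ref{le:undo}, \eqref{eq:resid}, and Markov's inequality give
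\[
\err(g)\le\P(\rho(x)<\gamma)+\frac{2K\sqrt k\,\zeta}{\gamma}+\frac{4K\sqrt{k\,\cL(g)}}{\gamma}.
\]
Take expectations, using Jensen's inequality, \eqref{eq:zeta}, and~\eqref{eq:small}. \qed

\subsection{Proof of Theorem~\ref{th:sep}(a)}

\textbf{The family.} Let $F(z):=\sgn(z_1\cdots z_k)\min_i|z_i|$. Iterating the identity
\[
\sgn(ab)\min(|a|,|b|)=\tfrac12(|a+b|-|a-b|)
\]
expresses $F$ as a bias-free ReLU network with $S=4(k-1)$ neurons. If $i$ minimizes $|z_i|$, then $u(z)=e_i\prod_{l\ne i}\sgn z_l$.

For a constant $m$, take $J:=\lfloor d/(mq)\rfloor$ disjoint blocks of $mq$ coordinates. On block $j$, define the feature
\[
h_j(x):=m^{-1/2}\sum_{l=1}^m\prod_{i=1}^qx_{j,l,i}.
\]
These are orthonormal Hermite polynomials of degree $q$. They are independent, identically distributed, symmetric, and atomless. Each proper reshaping of their tensors is block diagonal with blocks of norm at most $m^{-1/2}$, so $\nu\le m^{-1/2}$.

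The family consists of the $\binom Jk$ teachers obtained by applying $F$ to $k$ of these features. By symmetry, $M=I/k$. For large $m$, Theorem~\ref{th:gauss} applies with $\eta=0.01$.

\textbf{The attack succeeds.} We have $\sgn F(z+y\epsilon\sqrt q\,u(z))=y$ almost surely on the event $\min_i|z_i|<\epsilon$. For Gaussian $z$ and large $k$, this event has probability above $0.995$. As $m\to\infty$, (F2), \eqref{eq:gram}, and~\eqref{eq:transport} show that $(p(\xa),y)$ converges in law to $(z+y\epsilon\sqrt q\,u(z),y)$. Here we use that $u$ is continuous almost everywhere. The first component of the limit has a density, so $\P(\sgn f(\xa)=y)\ge0.99$ for large $m$. This probability does not depend on $d$.

\textbf{Clean data.} The label functions $\sgn f$ are distinct parities of independent uniform signs, so they are orthonormal. Write a query as $\psi_0(x)+\psi_1(x)\sgn f(x)$ with $|\psi_1|\le1$. Let the oracle answer $\E\psi_0(x)$ whenever this is valid. By Bessel's inequality, it is invalid for at most $\tau^{-2}$ teachers.

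Fix the randomness of the algorithm. For all but $T/\tau^2$ teachers, it receives the same answers and returns the same $g$. By Bessel's inequality again, at most $25$ label functions have correlation above $1/5$ with $\sgn g$. For the others, the error is at least $2/5$. If $T/\tau^2+25\le\frac14\binom Jk$, the error averaged over the family is at least $3/10>1/4$. Hence $T/\tau^2=\Omega(d^k)$. \qed

\subsection{Proof of Theorem~\ref{th:sep}(b)}

\textbf{The family.} Let $n:=d-1$ be large and put $\epsilon:=n^{-3}$. Let $\mathcal I\subset\R/\Z$ be the set of points whose distance to $\frac12\Z$ lies in $[\frac1{4n^2},\frac1{2n^2}]$. It consists of four arcs of total length $n^{-2}$.

For a unit vector $w\in\R^n$, draw $\chi\sim\cN(0,I_n)$ conditioned on $t:=\ip{w}{\chi}$ satisfying $|t|\le n$ and $nt\bmod1\in\mathcal I$. The clean input is $x=(x_0,\tilde x):=R\cdot(1,\chi)$, where $R$ is independent and uniform on $[\frac12,1]$.

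Consider the triangle wave with period $1/n$, slopes $\pm1$, and the sign of $\sin(2\pi nt)$. On $[-n-1,n+1]$, it equals a sum $\sum_jc_j\relu(t-t_j)$ of $O(n^2)$ terms with $|c_j|\le2$ and $|t_j|\le n+1$. The teacher is
\[
f(x_0,\tilde x):=\lambda^{-1}\sum_jc_j\relu(\ip{w}{\tilde x}-t_jx_0),
\]
where $\lambda=O(n^3)$ is chosen to make $f$ $1$-Lipschitz. Its features are $x_0$ and $\ip{w}{\tilde x}$, and the clean label is $\sgn\sin(2\pi nt)$.

\textbf{Adversarial examples.} Let $a\in\frac1{2n}\Z$ be nearest to $t$. Then $|a|\le n$ and $\epsilon/4\le|t-a|\le\epsilon/2$. On the wedge
\[
|\ip{w}{\tilde x}-ax_0|\le x_0/(4n),
\]
the teacher equals the linear function $\pm\lambda^{-1}(\ip{w}{\tilde x}-ax_0)$. Within distance $2\epsilon$ of $x$, the left side of this inequality is at most $5n^{-2}$ and the right side is at least $1/(16n)$. So $f$ is linear on that ball. It follows that $\omega(x)=0$, $\|\nabla f(x)\|\ge1/\lambda$, and $\kappa_\lambda=0$. Moreover,
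\[
\rho(x)=\frac{R|t-a|}{\sqrt{1+a^2}}\in\Big[\frac1{16n^4},\frac\epsilon2\Big].
\]
Since $\rho(x)<\epsilon$, we always have $\sgn f(\xa)=y$.

For an unconditioned standard Gaussian $t$, the law of $nt\bmod1$ has Fourier coefficients $e^{-2\pi^2j^2n^2}$. After weighting by $t^2$, they become $(1-4\pi^2j^2n^2)e^{-2\pi^2j^2n^2}$. Both measures thus have density $1+O(e^{-n^2})$. With the Gaussian tail bound, this gives $\E t^2=1+O(e^{-n})$ after conditioning.

The conditioned law of $t$ is symmetric, and the part of $\chi$ orthogonal to $w$ is an independent standard Gaussian. Since $\E R^2=\frac7{12}$, we get $\|\Sigma-\frac7{12}I\|=O(e^{-n})$. Symmetry also gives
\[
M=\mathrm{diag}\Big(\E\frac{a^2}{1+a^2},\ \E\frac1{1+a^2}\Big)\succeq\frac{I}{4n^2}.
\]
We may take $K=O(n)$. Apply Theorem~\ref{th:general} with $\tilde\Sigma=\frac7{12}I$, $Q=n^{13}$, and $\gamma=1/(16n^4)$. The expected error is $O(n^{-3/2})\le1/d$, and the time is polynomial.

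\textbf{Clean data.} Suppose that a polynomial-time learner uses $N$ clean samples and has expected error at most $\frac12-n^{-c}$ for every $w$. Put $N':=n^3(N+1)$ and $\beta:=1/(n^{c+1}N')$. We build a distinguisher for (F5).

Given $N'$ samples $(\chi,\vartheta)$, keep those with $\vartheta\in\mathcal I$. Under either hypothesis, at least $N+1$ remain, except with probability $e^{-\Omega(n)}$; reject otherwise. Turn each kept sample into the input $R\cdot(1,\chi)$, with a fresh $R$, and the label $\sgn\sin(2\pi\vartheta)$. Train the learner on the first $N$, and accept if it predicts the next label correctly.

If $\vartheta$ is uniform and independent of $\chi$, that label is an independent uniform sign. The acceptance probability is then at most $\frac12$.

Otherwise, compare $\vartheta$ with the noiseless value $n\ip{w}{\chi}\bmod1$, whose density is at most $2$. The noise $e$ changes the decision to keep a sample, or its label, only if the noiseless value lies within $|e|$ of one of the eight endpoints of $\mathcal I$. This has probability $O(\beta)$. Also, $|\ip{w}{\chi}|>n$ has probability at most $2e^{-n^2/2}$. The $N+1$ labeled inputs are therefore within total variation distance $O(N'\beta)+e^{-\Omega(n)}$ of independent clean samples. The acceptance probability is at least $\frac12+n^{-c}-O(n^{-c-1})$, and (F5) completes the proof. \qed

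\subsection{Proof of Proposition~\ref{prop}}

(a) Let $x=(x_1,1)$ and $f(x)=x_1$, where $x_1$ has the density $\pi$ of $\frac12\cN(b,1)+\frac12\cN(-b,1)$. The Bayes classifier at $(t,1)$ is $\sgn(\pi(t-\epsilon)-\pi(t+\epsilon))$. Up to a positive factor, this difference is a nonzero sum of at most four real exponentials in $t$. It has finitely many zeros, so a bias-free ReLU network of $(t,1)$ realizes its sign. For fixed $s\ne0$, its sign at $t=\pm b+s$ tends to $\sgn s$ as $b\to\infty$. The teacher's label there tends to $\pm1$, which is independent of $s$. The error tends to $1/2$ by dominated convergence.

(b) Fix $U$. For a uniformly random $\sigma:\{\pm1\}^k\to\{\pm1\}$, let
\[
F(z):=\sigma(\sgn z_1,\dots,\sgn z_k)\min_i|z_i| .
\]
This head is homogeneous and $1$-Lipschitz, and $M=I/k$. An example depends on $\sigma$ only through its value on the orthant containing $p(x)$. With at most $2^{k-1}$ examples, a test point falls in an unused orthant with probability at least $1/2$. Its label is then a uniform sign independent of the learner's prediction. The error averaged over $\sigma$ is at least $1/4$. \qed

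\end{document}
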